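\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\unif}{\stackrel{?}{=}}
\newcommand{\rt}{\mathrm{rt}}
\newcommand{\tcount}{\mathsf{count}}
\newcommand{\tsel}{\mathsf{select}}
\newcommand{\tmul}{\mathsf{mult}}
\newcommand{\tdiv}{\mathsf{div}}

\begin{document}
\title{Cycle Detection for Semiloops Is Undecidable with the Composition Combinator Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semiloop unification asks whether a fixed first-order term unifies with every extension of a recursively defined term. A positive answer can be certified by a cycle among the terms that the extensions leave unresolved. We show that the existence of such a cycle is undecidable for semiloops with many variable classes, even if extensions introduce only fresh variables, every variable occurs exactly twice, and all extensions are unifiable. Our semiloops are made of principal types of $B$-terms, the terms built from the composition combinator $B=\lambda fgx.f(gx)$ alone. The main result is that these terms simulate every counter machine under periodic right application. In particular, given $B$-terms $X_1,\dots,X_q$, with $q$ part of the input, it is undecidable whether the left-associated product $X_1\cdots X_q\,X_1\cdots X_q\cdots$ passes through finitely many $\beta\eta$-classes. We also obtain undecidability of unifiability for semiloops whose variables are fresh and occur twice, and of the $\rho$-property for linear $\lambda$-terms. We do not settle the case $q=1$, which is the subject of a conjecture of Nakano, or the case of one variable class.
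\end{abstract}

\section{Introduction}
When cut-elimination by resolution is applied to proofs with induction, single unification problems give way to recursively defined sequences of them~\cite{CLL}. Cerna~\cite{Cerna} isolated a basic case, the \emph{semiloop}, in which only one side of the equation grows. Solving one extension leaves a residual term for the next extension to match. For one variable class on each side, he gave a sufficient condition for unifiability based on a repetition of this residual information. He conjectured that it is necessary for infinite unifiability, and left several classes to future work. Cycle detection also underlies his later algorithm for schematic unification~\cite{Cerna2}.

Two features seem to make the problem hard. First, an extension may reuse variables of earlier extensions. According to~\cite{Cerna}, this is what separates semiloops from narrowing and from primal grammars~\cite{HG}. Second, an occurs check may fail long after a pattern appears to have settled. One might therefore hope to decide the existence of a cycle when all variables are fresh and failure is impossible. We show that this cannot be done.

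Our starting point is the example of an infinitely unifiable semiloop $\langle (x\to x)\to\hat a,\ y\to y\vert$ from~\cite{Cerna}, with its binary symbol written as an arrow. Its residuals are the principal types of $I,\ II,\ III,\dots$. In the same way, every periodic product of linear $\lambda$-terms gives a semiloop with fresh variables, and this semiloop never fails because linear terms are typable~\cite{Hindley}.

Products of this kind were studied by Ikebuchi and Nakano~\cite{IN}. A term $X$ has the \emph{$\rho$-property} if the sequence $X,\ XX,\ XXX,\dots$ repeats up to $\beta\eta$-equality. For terms built from $B$, Nakano conjectured that this happens exactly for $B$, $BB$, $B(BB)$, and so on. The paper~\cite{IN} verifies the first seven of these by computation, excludes infinite families of other $B$-terms, and observes that the conjecture would make the property decidable for $B$-terms.

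Undecidability is known for related formalisms. Leitsch and Lolic proved it for unification of term schemata that can express primitive recursion~\cite{LL}. Closer to our setting, Devienne, Leb\`egue and Routier proved it for termination of one binary Horn clause~\cite{DLR}, using the generalized Collatz functions of Conway~\cite{Conway}. We borrow their choice of source problem. The encoding has to be different, because a $B$-term cannot copy, discard or reorder its arguments. It can only insert brackets.

In this paper we prove that a periodic sequence of $B$-terms can iterate any Conway function (Theorem~\ref{thm:sim}). Hence it is undecidable whether a periodic product of $B$-terms, with arbitrary period, cycles (Theorem~\ref{thm:rho}). It follows that both the cycle condition and unifiability are undecidable for semiloops with many variable classes whose variables are fresh and occur twice (Theorem~\ref{thm:semi}). For the cycle condition this holds even when all extensions are unifiable. It also follows that the $\rho$-property of a single linear $\lambda$-term is undecidable (Corollary~\ref{cor:lin}).

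The main obstacle is that a periodic sequence executes all its instructions whether or not they are wanted, and every $B$-term adds structure. We make unwanted instructions leave only a bounded amount of structure, and we erase that with a reset sequence (Lemma~\ref{lem:reset}).

\section{Preliminaries}
First-order terms are built from variables and one binary symbol $\to$, which associates to the right. We use standard facts about most general unifiers (m.g.u.'s)~\cite{BS}.

We recall the definitions of~\cite{Cerna}. A \emph{variable class} is a sequence of variables $x_0,x_1,\dots$. A \emph{semiloop} $\langle s,t\vert$ consists of a term $s$ containing a recursion variable $\hat a$ and a term $t$ without $\hat a$. The two terms use disjoint sets of classes. Let $s_0=\hat a$, and obtain $s_{n+1}$ from $s_n$ by raising all indices by one and then replacing $\hat a$ by $s$. The semiloop is \emph{loop unifiable} if every \emph{extension} $s_n\unif t$ has an m.g.u.\ $\sigma_n$. It is \emph{infinitely loop unifiable} if, in addition, no $\hat a\sigma_n$ is a variable.

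\begin{definition}
A semiloop is \emph{fresh} if all variables of $s$ other than $\hat a$ have index $0$. It is \emph{quadratic} if $\hat a$ occurs once in $s$ and every other variable of $s$ or $t$ occurs exactly twice in that term. The \emph{residuals} of a fresh semiloop are the terms $t_n=\hat a\sigma_n$. The semiloop is \emph{cyclic} if, for some $i<j$, the residuals $t_i$ and $t_j$ exist and are equal up to renaming.
\end{definition}

In a fresh semiloop the copies of $s$ in $s_n$ share no variables. So $t_{n+1}$ is obtained by unifying $t_n$ with a new copy of $s$, and a cyclic semiloop is loop unifiable. This is the counterpart for fresh semiloops of the cycle condition in~\cite{Cerna}. We compare residuals up to renaming so that the choice of m.g.u.\ does not matter.

We identify $\beta\eta$-equal $\lambda$-terms and write $I=\lambda x.x$. A \emph{$B$-term} is a term built from $B$ by application. In particular, $I$ is not a $B$-term.

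\begin{definition}
A \emph{Conway function} is given by a modulus $m\ge2$ and natural numbers $a_0,\dots,a_{m-1}$ with $m\mid ra_r$. It is the function $f(n)=a_rn/m$, where $r=n\bmod m$.
\end{definition}

The following encoding is essentially that of~\cite{Conway}.

\begin{lemma}\label{lem:conway}
From a two-counter machine one can compute a Conway function $f$ and a positive code for each configuration, with the following properties. The $f$-orbit of a code reaches $0$ if the machine halts from that configuration, and is infinite otherwise. Moreover, $f(1)$ is the code of the initial state with empty counters.
\end{lemma}
\begin{proof}
Give each state $j$ its own prime $p_j>5$, and let $m=6\prod_jp_j$. State $j$ with counters $x,y$ is represented after $z$ steps by $2^x3^y5^zp_j$, and its code is the case $z=0$. The residue $r$ of this number determines $j$ and both zero tests. It therefore determines the rational factor leading to the next number, and the denominator of this factor divides both $m$ and $r$. Let $a_r$ be $m$ times the factor. Let $a_1$ be $m$ times the prime of the initial state. Put $a_r=0$ for halting states and for all remaining residues. The power of $5$ makes every non-halting orbit infinite.
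\end{proof}

Halting of a given two-counter machine from empty counters is $\Sigma^0_1$-complete. So is halting of a suitable fixed machine from a given configuration~\cite{Minsky}.

\section{$B$-Terms, States, and Semiloops}
We use the forest representation of $B$-terms from~\cite{IN}, written as a sequence of numbers.

\begin{definition}
A \emph{state} is a sequence $M(0),M(1),\dots$ of natural numbers with finite sum $\|M\|$, called its \emph{norm}. For $j\ge0$, its \emph{$j$-th root} $\rt_j(M)$ is the least $p$ such that
\[p-\textstyle\sum_{i<p}M(i)=j.\]
The \emph{product} $M\cdot X$ of two states is obtained from $M$ by adding $X(j)$ to the entry at $\rt_{j+1}(M)$, simultaneously for all $j\ge0$, and then deleting the first entry.
\end{definition}

For a finite word $\pi$ over $\mathbb N$, we write $|\pi|$ for its length, $\|\pi\|$ for its sum, and $[\pi]$ for the state $\pi000\cdots$. Exponents denote repetition, and states are added entrywise. A word is \emph{open} if the sum of each prefix is at least the length of that prefix. The following facts are immediate from the definition of roots.
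\begin{itemize}
\item[(R1)] Whether $\rt_j(M)=p$ depends only on the entries before position $p$.
\item[(R2)] If $M=[\pi]$ and $j\ge|\pi|$, then $\rt_j(M)=\|M\|+j$.
\item[(R3)] If $M$ begins with $\pi0^d$, where $\pi$ is open, $j\ge1$ and $\|\pi\|+j\le|\pi|+d$, then $\rt_j(M)=\|\pi\|+j$.
\item[(R4)] For $j\ge1$ we have $\rt_j(M)\ge j+M(0)$. If the entries before position $j+e$ sum to at most $e$, then $\rt_j(M)\le j+e$.
\end{itemize}

A state describes an ordered forest on the vertices $0,1,2,\dots$, listed in preorder, in which vertex $i$ has $M(i)$ children. The roots of this forest are the numbers $\rt_j(M)$. Call $n=\rt_d(M)$ a \emph{cut} if all entries from position $n$ on are zero. With such a cut we associate the $\lambda$-term
\[\lambda f x_0\dots x_{n-1}.\ f\,N_0\cdots N_{d-1},\]
where $N_j$ is the $j$-th tree, and vertex $i$ is read as $x_i$ applied to its subtrees. Different cuts give $\eta$-equal terms, and the least cut gives the $\beta\eta$-normal form. Distinct states thus give distinct terms, and we identify a state with its term. For instance, $[0]=I$ and $[1]=B$.

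\begin{lemma}\label{lem:app}
The application of $M$ to $X$ is $M\cdot X$. The $B$-terms are exactly the non-zero states.
\end{lemma}
\begin{proof}
Choose a large cut $n'$ of $X$, and a cut $n$ of $M$ with trees $N_0,\dots,N_{n'}$. The application reduces to $\lambda x_0\dots x_{n-1}.\,N_0N'_0\cdots N'_{d'-1}$. Here the $N'_i$ are the trees of $X$, with $N_{j+1}$ substituted for vertex $j$. The variables still occur once each and in order. The head of $N_{j+1}$ has gained $X(j)$ arguments, and $x_0$ has taken the place of $f$. This is the term of $M\cdot X$.

Products of non-zero states are non-zero, so every $B$-term is a non-zero state. Conversely, $[1]\cdot M$ is $M$ with a zero prefixed, so each $[0^j1]$ is a $B$-term. If $M$ begins with $j$ zeros, then $([1]\cdot M)\cdot[0^j1]=M+[0^j1]$. Induction on the norm gives all non-zero states.
\end{proof}

\begin{example}\label{ex:B}
The products $B,\ BB,\ BBB,\dots$ are
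\begin{gather*}
[1],\ [01],\ [2],\ [001],\ [11],\\
[101],\ [02],\ [3],\ [0001],\ [101],\ \dots
\end{gather*}
The sixth equals the tenth, as noted in~\cite{IN}. Hence the product of $4i$ copies of $B$ is $[3]$ for every $i\ge2$.
\end{example}

For a sequence $W=X_1,\dots,X_q$ we write $M\cdot W$ for $(\cdots(M\cdot X_1)\cdots)\cdot X_q$, and $W^n$ for $n$ repetitions of $W$. In such a \emph{run} we keep the original numbering of positions. Step $\theta=0,1,\dots$ thus \emph{writes} (that is, adds) some numbers at positions greater than $\theta$, and then deletes position $\theta$.

\begin{lemma}\label{lem:local}
Let $\pi$ and $W$ have the same length, and suppose that $[\pi]\cdot W=[e]$. Then $(\pi N)\cdot W=[e]+N$ for every state $N$.
\end{lemma}
\begin{proof}
A number that has been written stays until its position is deleted. So the run from $[\pi]$ writes only at positions at most $|\pi|$. By (R1), the run from $\pi N$ writes at the same positions.
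\end{proof}

We now pass to types. Take a cut $n$ of $M$, let $p_0,\dots,p_{d-1}$ be the roots below $n$, and take distinct variables $z,z_0,\dots,z_{n-1}$. If vertex $i$ has the children $c_1,\dots,c_e$, put $\tau_i=z_{c_1}\to\cdots\to z_{c_e}\to z_i$. Define
\begin{align*}
F&=z_{p_0}\to\cdots\to z_{p_{d-1}}\to z,\\
T^n(M)&=F\to\tau_0\to\cdots\to\tau_{n-1}\to z .
\end{align*}
Let $T(M)$ be $T^n(M)$ for the least cut $n$. This is the principal type of $M$. Every variable occurs in it exactly twice. It determines $M$ even up to renaming, because $\tau_i$ contains $M(i)$ arrows.

\begin{lemma}\label{lem:type}
Let $X$ be non-zero, and let $T(M)$ and $T(X)$ share no variables. Then $T(M)\unif T(X)\to\hat a$ has an m.g.u., and it maps $\hat a$ to a renaming of $T(M\cdot X)$.
\end{lemma}
\begin{proof}
Use primes for the components of $T(X)$. We must solve $F\unif T(X)$. If $d<n'+1$, every unifier instantiates $z$ to an arrow, so we may replace $z$ by $z_n\to z$. This turns $T^n(M)$ into $T^{n+1}(M)$. If $d>n'+1$, we extend the cut of $X$ in the same way. We reach $d=n'+1$ after changing at most one of the two cuts.

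The variables of $F$ are distinct, so an m.g.u.\ is now given by $z_{p_0}\mapsto F'$, $z_{p_{j+1}}\mapsto\tau'_j$ and $z\mapsto z'$. It maps $\tau_0\to\cdots\to\tau_{n-1}\to z$ to a renaming of $T^{n-1}(M\cdot X)$, by the description of the forest in Lemma~\ref{lem:app}.

The cut $n-1$ is least if its last vertex is not a root of $M\cdot X$. If the cut of $X$ was not changed, its last vertex has a parent, so the last tree of $M$ receives a parent in the product. If the cut of $M$ was not changed, its last tree has more than one vertex. That tree is not the first, since $d=n'+1>1$, so its last vertex keeps its parent.
\end{proof}

\begin{corollary}\label{cor:dict}
Let $W=X_1,\dots,X_q$ be a non-empty sequence of $B$-terms and $M$ a state. With a separate class for each variable, and with the types renamed apart,
\[\langle\, T(X_1)\to\cdots\to T(X_q)\to\hat a,\ \ T(M)\,\vert\]
is fresh, quadratic and infinitely loop unifiable. It is cyclic if and only if $\{M\cdot W^n\mid n\ge0\}$ is finite.
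\end{corollary}
\begin{proof}
By Lemma~\ref{lem:type}, its $n$-th residual is a renaming of $T(M\cdot W^n)$.
\end{proof}

\section{A Reset Sequence for $B$-Terms}
Every step with a $B$-term writes something, at a position that depends on the current state. It is therefore not obvious that a run can forget anything. We show that it can. As usual for synchronizing automata, it suffices to merge two states at a time.

\begin{lemma}\label{lem:merge}
For any states $M,M'$ there are a sequence $W$ of $B$-terms and a number $e$ such that $M\cdot W=M'\cdot W=[e]$.
\end{lemma}
\begin{proof}
We follow the two runs together through three rounds. By (R2), for large $j$ the term $[0^je]$ writes $e$ at a distant position in each run. The distance between these two positions is the difference of the current norms.

In the first round we apply terms $[0^j1]$ until all the original non-zero entries have been deleted. Each time we choose $j$ so that both new positions lie beyond the original non-zero entries and beyond everything written earlier in either run. Afterwards both states consist of zeros and ones. The ones are matched in pairs, one from each run, and different pairs span disjoint intervals.

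In the second round we apply terms $[0^j2]$ until all these ones have been deleted. We place each new pair of twos at least six positions beyond everything written earlier. Since the intervals of the first round are disjoint, the norms differ by at most one throughout this round. At its end, both states consist of zeros and equally many twos, and matched twos are at distance at most one.

For the third round, choose a position $Z$ so far to the right that it is a root in both states, with a margin of six. As long as the entries before $Z$ have the same sum in both states, $Z$ is a root with the same index in both. A suitable $[0^j1]$ then writes $1$ at $Z$ in both runs. We make such steps until the next pair of twos at different positions reaches the front. One state then begins with $200000$ and the other with $020000$. We apply $B$ three times. By Example~\ref{ex:B} and (R1), both prefixes become $101$, and nothing else changes. The sums before $Z$ are again equal and have not grown, so we can resume writing at $Z$. When $Z$ reaches the front, both states are the same $[e]$.
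\end{proof}

\begin{lemma}\label{lem:reset}
Let $\mathcal F$ be a finite set of states. For every sufficiently large $n$ there is a sequence $W$ of $n$ $B$-terms such that $M\cdot W=[4]$ for all $M\in\mathcal F$.
\end{lemma}
\begin{proof}
Repeated use of Lemma~\ref{lem:merge} takes all states of $\mathcal F$ to one state $[e]$. For any $i\ge2$ with $4i\ge e$, the term $[0^{4i-e}1]$ takes $[e]$ to $[0^{4i}1]$. Then $4i$ copies of $B$ lead to $[4]$, by Example~\ref{ex:B} and Lemma~\ref{lem:local}. This last procedure has length $4i+1$, and it can be repeated from $[4]$. Using it between one and four times gives every large length.
\end{proof}

\begin{corollary}\label{cor:clean}
Fix $k\ge2$, $\ell$ and $b$. For every sufficiently large $c$ there is a \emph{cleaning sequence} of $kc-\ell$ $B$-terms with the following property. Suppose that, before step $\ell$, the entries at positions $\ell,\dots,kc-1$ sum to at most $b$. Suppose also that each non-zero one lies within distance $b$ of one of $c,2c,\dots,(k-1)c$. Then the sequence deletes these positions, adds $4$ at position $kc$, and changes nothing else.
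\end{corollary}
\begin{proof}
Divide the interval at the positions $ic-b$, for $0<i<k$. Let $\mathcal F$ consist of the states $[\pi]$ with $|\pi|\le 2b+1$ and $\|\pi\|\le b+4$. Apply Lemmas~\ref{lem:reset} and~\ref{lem:local} to the pieces in turn. Each piece adds $4$ to the first entry of the next.
\end{proof}

All these sequences, and the bounds on $n$ and $c$, can be computed.

\section{A Simulation of Conway Functions}
Fix a Conway function $f$ with modulus $m$. We represent a number $n$ by a \emph{train} of $n$ words, called \emph{cars}. Each car begins with a short block of positive entries, its \emph{cell}. The positions of the cells modulo the period of $W$ determine which terms are applied while the cells are deleted. These terms write a new train behind the old one. When no cell is present, the same terms leave very little behind.

\begin{example}
For $e\ge2$, the sequence $[e],[1],[e],[1]$ takes $[1111]$ to the state with the two entries $0$ and $2e+2$. It takes the zero state to $[0^{e-2}1001]$. In the first run all four terms write at the same position. In the second run each $e$ is deleted in the step after it is written.
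\end{example}

\subsection{Cells, Cars and Trains}
Put $A=\max(1,a_0,\dots,a_{m-1})$ and $\Lambda=4m^2$. Let $G\ge\Lambda+A$ be a multiple of $\Lambda$. There are the following kinds of car, with one kind $\tmul_r$ for each $r$ such that $a_r>0$:
\[
\begin{array}{l|c|c|c|c}
 & g & h & a & Y \bmod \Lambda\\ \hline
\tcount & mG+4m & G & 1 & -1\\
\tsel & G & G & 1 & -1\\
\tmul_r & G & a_r(G+4m) & a_r & h+4mr-1\\
\tdiv & G+4m & G+4 & 1 & h+3
\end{array}
\]
For each kind we define positive integers $y_0,\dots,y_A$. For $0<i<A$, let $y_i=G+4m$ if $i>A-a$, and $y_i=1$ otherwise. Choose $y_0\in\{1,\dots,\Lambda\}$ so that $Y=y_0+\dots+y_{A-1}$ has the residue shown in the table. Finally, let $y_A=g+h-Y$. We have $Y<G+(a-1)(G+4m)$, and hence
\begin{equation}\label{eq:Y}
Y<h,\qquad y_A>g .
\end{equation}
Choose $k$ greater than $g+h$ for all kinds, so that $1\le y_i<k$. Put
\begin{gather*}
L=2k(A+1),\qquad \ell=AL+1,\\
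\omega=\bigl(1^{2k-2}\,(L+1)\,1\bigr)^A\,1^{2k-1}.
\end{gather*}
Here $(L+1)$ is a single entry, and $|\omega|=L-1$.

The last parameter is a large number $c$, and we put $Q=kc$. The notation $O(1)$ stands for a quantity with a computable bound that does not depend on $c$. \emph{Slot} $u$ consists of the positions, and the steps, $uQ,\dots,(u+1)Q-1$.

\begin{definition}
A \emph{cell} of a given kind is a word
\[x_0\,\omega\,x_1\,\omega\cdots\omega\,x_A\]
of length $\ell$, where $x_0=y_0Q-\ell+3$ and $x_i=y_iQ-\ell+2$ for $0<i<A$. A collection of entries is \emph{dust} if they sum to at most $m\ell$, and each non-zero one lies within distance $3\ell$ of a position $jc$ with $k\nmid j$. A \emph{car} is a word of length $gQ$ and sum $(g+h)Q$ that consists of a cell followed by dust. A \emph{train} is a concatenation of cars of one kind.
\end{definition}

The entry $x_A$ of a car is determined by the amount of dust, and $x_A=y_AQ+O(1)$. By~\eqref{eq:Y}, $x_A\ge gQ$ for large $c$. All entries of a cell are positive. Consequently, \emph{every suffix of a train that starts inside a cell is open}.

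\subsection{Writers and Windows}
Let $\zeta=x_0\omega x_1\cdots\omega x_A$ be the cell of a car. Its \emph{writer} is a sequence of $L$ $B$-terms. It has one group of $2k$ terms for each of $x_A,x_{A-1},\dots,x_0$, in this order. The group for $x_i$ is
\[[e_1],[1],[e_2],[1],\dots,[e_{k-1}],[1],[e_k],Z_i ,\]
where $Z_i=[0\omega]$ for $i>0$ and $Z_0=[1]$. The numbers $e_j$ differ from each other by at most one. They sum to $x_i-k+1$ if $i>0$, and to $x_0-k$ if $i=0$. In particular, $e_j=y_ic+O(1)$.

Suppose that, before step $\theta$, the state begins with a designated open word $\pi$. We call $p=\theta+\|\pi\|+1$ the \emph{pointer}. By (R3), the root with index $j\ge1$ is at position $p+j-1$, provided that all entries between $\pi$ and that position are zero. If the first entry $d$ of $\pi$ is deleted and the rest of $\pi$ is open, the pointer decreases by $d-1$.

\begin{lemma}\label{lem:writer}
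Suppose that a state begins with $\pi=\omega x\pi'$, where $x\pi'$ is open, and that $\pi$ is followed by zeros up to and including the pointer $p$. Then the writer of $\zeta$ deletes $\omega x$, writes $\zeta$ at the positions $p-\ell+1,\dots,p$, and changes nothing else.
\end{lemma}
\begin{proof}
The first $2k-1$ terms are applied while the front entries are $1,\dots,1,L+1$. The pointer equals $p$ during these steps, so together they write $x_A$ at $p$. Deleting the entry $L+1$ moves the pointer to $p-L$. The term $[0\omega]$ then writes $\omega$ at the positions $p-L+1,\dots,p-1$, and the pointer stays at $p-L$.

The following groups repeat this process. During the last group the front entries are $1,\dots,1,x$, and all its terms write at $p-AL=p-\ell+1$. Their total is $x_0$.
\end{proof}

Let $U=[0^{c-1}1]$. A \emph{window} is a sequence of $\ell$ $B$-terms that consists of $1+(A-a')L$ copies of $U$ followed by the writers of $a'$ cells, for some $0\le a'\le A$. It is \emph{idle} if $a'=0$. We assign a window to each slot $u$ according to its residue modulo $\Lambda$. Here $0\le r<m$.
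\begin{itemize}
\item If $u\equiv4mr$, the window writes one $\tsel$ cell.
\item If $u\equiv1+4mr$ and $a_r>0$, it writes one $\tmul_r$ cell.
\item If $u\equiv2+4mr$ and $a_r>0$, it writes $a_r$ $\tdiv$ cells.
\item If $u\equiv3+4m(m-1)$, it writes one $\tcount$ cell.
\item All other windows are idle.
\end{itemize}
It remains to fix the last entries of these cells. In the first cell written by a window, $x_A$ is chosen for a car with $1+(A-a')L$ units of dust. For the $\tcount$ cell we allow for a further $(m-1)\ell$ units. In the other cells of a window, $x_A$ is chosen for a car without dust.

\begin{lemma}\label{lem:empty}
Suppose that a slot contains only dust, apart from a $4$ at its first position. Then any window writes only inside this slot. After the window, the remaining entries of the slot have sum $O(1)$. Each non-zero one lies at an offset $jc+O(1)$ from the start of the slot, with $0<j<k$.
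\end{lemma}
\begin{proof}
We check that this description is preserved by each copy of $U$ and by each consecutive pair of terms in a writer. There are at most $\ell$ such moves.

By (R4), $U$ writes $1$ at offset $c+O(1)$. The first term is $U$, and its step deletes the initial $4$. A pair consists of a term $[e]$ with $e=y_ic+O(1)$, followed by $[1]$ or $[0\omega]$. When $[e]$ is applied, the front entry is $0$. So $e$ is written at the next position, and it is the front entry during the next step. By (R4), the second term then writes numbers of total $O(1)$ at offsets $e+O(1)$. That step deletes $e$. Since $1\le y_i<k$, the claim follows.
\end{proof}

Let $b$ bound the quantities in Lemma~\ref{lem:empty} and in the definition of dust. It does not depend on $c$. We now take $c$ large enough for Corollary~\ref{cor:clean} and for the finitely many estimates in this section. The \emph{program} of a slot is its window followed by the cleaning sequence. Let $W$ be the concatenation of the programs of the slots $0,\dots,\Lambda-1$.

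Call a slot \emph{empty} if it satisfies the hypothesis of Lemma~\ref{lem:empty} when the run reaches it. The program of an empty slot deletes the slot, adds $4$ to the next entry, and changes nothing else. In particular, $[4]\cdot W=[4]$.

\subsection{The Simulation}
\begin{lemma}\label{lem:train}
Suppose that, at the start of slot $u$, the state is $[4]+[\pi]$, where $\pi$ is a train of $n\ge1$ cars with parameters $g,h,a,Y$. Suppose that the window at each of its cells is idle or writes $a$ cells. For $0\le j<n$ put
\begin{align*}
\rho_j&=(u+ng+(n-j)h)\,Q,\\
J_j&=[\,\rho_j-YQ,\ \rho_j+(h-Y)Q\,).
\end{align*}
Then the run deletes the train, and the window at car $j$ writes only in $J_j$. Each copy of $U$ in this window writes one unit of dust. If the window is not idle, its $a$ cells begin at the positions
\[\rho_j-YQ+i(G+4m)Q,\qquad 0\le i<a,\]
and its dust lies to the right of all of them. Nothing else remains beyond the train, except for a $4$ added to the first entry.
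\end{lemma}
\begin{proof}
The intervals $J_j$ are adjacent and move to the left as $j$ increases. By~\eqref{eq:Y}, all of them lie beyond the train, and $J_j$ contains every position from $\rho_j-YQ$ to $\rho_j+Q-1$. We use induction on $j$. When car $j$ is reached, all entries between the end of the train and the right end of $J_j$ are zero.

Take the undeleted part of the train as the designated word. It is open during the whole window. At the first step its sum is $(n-j)(g+h)Q+4$, so the pointer is $\rho_j+5$, and $U$ writes at $\rho_j+c+4$.

For $1\le i\le A$ put $p_i=\rho_j-(y_0+\dots+y_{i-1})Q$. Deleting the entry $x_0+4$ moves the pointer to $p_1+\ell-1$. While the $i$-th copy of $\omega$ is deleted, the pointer falls from $p_i+\ell-1$ to $p_i$. For $i<A$, deleting $x_i$ then moves it to $p_{i+1}+\ell-1$.

The pointer never increases during the window. Hence (R3) applies to every copy of $U$, which writes $c-1$ places beyond the pointer. A copy applied during the $i$-th block $\omega x_i$ thus writes within distance $\ell$ of $p_i+c$. This is a dust position in $J_j$.

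If the window is not idle, its writers are applied during the blocks with $i>A-a$. By Lemma~\ref{lem:writer}, they write cells beginning at the corresponding positions $p_i$. We have $p_A=\rho_j-YQ$, and consecutive ones among these positions differ by $(G+4m)Q$. The dust was written further to the right.

After the window, the rest of the current slot is dust, which the cleaning sequence deletes. The other slots of the car are empty. So the next car is reached with $4$ added to its first entry.
\end{proof}

\begin{lemma}\label{lem:cycle}
Suppose that, at the start of a slot $u\equiv0\pmod\Lambda$, the state is $[4]+[\pi]$ for a $\tcount$ train $\pi$ with $n$ cars. Then, at the start of some later slot $u'\equiv0\pmod\Lambda$, the state is $[4]+[\gamma^{f(n)}]$. Here $\gamma$ is a $\tcount$ car that does not depend on $\pi$.
\end{lemma}
\begin{proof}
For $n=0$ this is $[4]\cdot W=[4]$. Let $n\ge1$ and $r=n\bmod m$. We apply Lemma~\ref{lem:train} up to four times. Each time, the union of the intervals $J_j$ begins at slot
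\begin{equation}\label{eq:next}
u+ng+h-Y,
\end{equation}
where $u$ and $n$ refer to the train being deleted. The slots between the old train and this union are empty. The last entries of the cells were chosen for exactly the amounts of dust that arise below. All congruences are modulo $\Lambda=4m^2$.

\emph{Counting.} The $\tcount$ cells lie in slots divisible by $4m$. Each interval $J_j$ consists of $G$ slots and becomes one $\tsel$ car. By~\eqref{eq:next}, the new train begins at a slot congruent to $4mn+1\equiv1+4mr$.

\emph{Selecting.} Since $G\equiv0$, all $n$ $\tsel$ cells lie in slots congruent to $1+4mr$. If $a_r=0$, their windows are idle and leave only dust. All later slots are then empty, so the state becomes $[4]$, as required by $f(n)=0$. Otherwise each $J_j$ becomes one $\tmul_r$ car. The new train begins at a slot congruent to $2+4mr$.

\emph{Multiplying.} All $n$ $\tmul_r$ cells lie in slots congruent to $2+4mr$. Each $J_j$ consists of $a_r(G+4m)$ slots and becomes $a_r$ $\tdiv$ cars, with the dust in the rightmost one. The new train has $a_rn$ cars. It begins at a slot congruent to $2+4mr+h-Y\equiv3$.

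\emph{Dividing.} The number $a_rn$ is divisible by $m$, and the $j$-th $\tdiv$ cell lies in a slot congruent to $3+4mj$. In each group of $m$ consecutive cars, the first $m-1$ therefore meet idle windows, and the last one writes a $\tcount$ cell. The $m$ intervals of the group comprise $m(G+4)$ slots, and the cell is at their left end. Their dust amounts to $(m-1)\ell+1+(A-1)L$ units, so they form one $\tcount$ car. This car $\gamma$ is always the same, because the positions written relative to $\rho_j$ depend only on the kind of the old car. The new train has $a_rn/m=f(n)$ cars. Since $a_rn(G+4m)\equiv0$, it begins at a slot congruent to $3+h-Y\equiv0$.
\end{proof}

\begin{theorem}\label{thm:sim}
From a Conway function $f$ one can compute a non-empty sequence $W$ of $B$-terms and pairwise distinct $B$-terms $M_0,M_1,\dots$ with the following property. For every $n$ there is $i\ge1$ such that $M_n\cdot W^i=M_{f(n)}$.
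\end{theorem}
\begin{proof}
Take $M_n=[4]+[\gamma^n]$ and apply Lemma~\ref{lem:cycle}. These states have different norms.
\end{proof}

\subsection{Starting from the Identity}
We next remove the need for an initial term. The sequence itself can create the first car, in a way that has no effect on later passes.

\begin{lemma}\label{lem:boot}
From $f$ one can compute a non-empty sequence $W'$ of $B$-terms such that $\{I\cdot W'^n\mid n\ge0\}$ is finite if the $f$-orbit of $1$ reaches $0$, and infinite if that orbit is infinite.
\end{lemma}
\begin{proof}
No cell in Lemma~\ref{lem:cycle} lies in a slot congruent to $-1$, since $m\ge2$. We change the program of these slots, and let $W'$ consist of the programs of the slots $-1,0,\dots,\Lambda-2$.

Introduce one more kind of cell, with $g=1$, $h=mG+4m$, $a=1$ and $Y\equiv h\pmod\Lambda$. It satisfies~\eqref{eq:Y} and $g+h<k$. Put $v=L+7$, and let $\zeta$ be the cell of this kind with $\|\zeta\|=(g+h)Q-v-4$. The new program begins with the $v$ terms
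\[[c],\ U,\ [000\,\omega1],\ U,\ U,\ U,\ \text{the writer of }\zeta,\ [4].\]
Then come a window that writes one $\tcount$ cell, for a car with $1+(A-1)L$ units of dust, and a cleaning sequence. Below we count positions from the start of the slot.

Suppose first that the slot is empty, so that its first entry is $4$. Then $[c]$ writes $c$ at position $5$. The next five terms write beyond the tree of that vertex, at positions $c+O(1)$ or $2c+O(1)$, and step $5$ deletes the vertex. The writer and the window act as in Lemma~\ref{lem:empty}, and between them $[4]$ writes $4$ at position $v$. Corollary~\ref{cor:clean}, with $v+\ell$ in place of $\ell$ and a suitable $b$, provides the cleaning sequence. We take $c$ large enough for this as well. On an empty slot, the new program thus has the same effect as the old one, and Lemma~\ref{lem:cycle} remains valid.

Now start from the zero state $I$. Then $[c]$ writes $c$ at position $1$, and step $1$ deletes it. The third term writes $\omega1$ at the positions $6,\dots,L+5$. The four copies of $U$ leave four units of dust. Before step $6$, the pointer of $\omega1$ is $6+(L+AL)+1$. By Lemma~\ref{lem:writer}, $\zeta$ is written from position $v$ on, and $[4]$ then adds $4$ to its first entry.

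Apart from this $4$, the rest of the slot has sum $(g+h)Q-v$. So the pointer before step $v$ is $(g+h)Q+5$, exactly as for a train with one car. The proof of Lemma~\ref{lem:train} applies and produces one $\tcount$ car, at slot $-1+g+h-Y\equiv0$.

From there, Lemma~\ref{lem:cycle} follows the $f$-orbit of $1$. If this orbit reaches $0$, the state is eventually $[4]$ at the start of every slot. If it is infinite, the run has infinitely many states. So does the subsequence $I\cdot W'^n$, because each of its members determines the next $|W'|$ states.
\end{proof}

\section{Undecidability of the Cycle Condition}
\begin{theorem}\label{thm:rho}
The following problems are $\Sigma^0_1$-complete.
\begin{itemize}
\item[(a)] Given $B$-terms $X_1,\dots,X_q$, do the finite initial parts of the left-associated product $X_1\cdots X_q\,X_1\cdots X_q\cdots$ fall into finitely many $\beta\eta$-classes?
\item[(b)] For a certain fixed sequence $W$ of $B$-terms: given a $B$-term $M$, is $\{M\cdot W^n\mid n\ge0\}$ finite?
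\end{itemize}
\end{theorem}
\begin{proof}
In both cases finiteness is witnessed by a repetition. Hardness of (a) follows from Lemmas~\ref{lem:conway} and~\ref{lem:boot}, because $I\cdot X_1=X_1$. For (b), apply Lemma~\ref{lem:conway} and Theorem~\ref{thm:sim} to a fixed machine with a $\Sigma^0_1$-complete halting problem. Take $M=M_n$, where $n$ is the code of the given configuration.
\end{proof}

\begin{theorem}\label{thm:semi}
Consider fresh quadratic semiloops $\langle s,t\vert$ over one binary symbol, with any finite number of variable classes.
\begin{itemize}
\item[(a)] Cyclicity is $\Sigma^0_1$-complete. This holds even for the semiloops of Corollary~\ref{cor:dict}, all of which are infinitely loop unifiable.
\item[(b)] Loop unifiability is $\Pi^0_1$-complete.
\end{itemize}
Each statement holds when $t$ is fixed to be $y\to y$. Each also holds for a suitable fixed $s$, with $t$ as the input.
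\end{theorem}
\begin{proof}
The upper bounds are clear. Part (a) is Theorem~\ref{thm:rho} combined with Corollary~\ref{cor:dict}.

For (b) we introduce a test. Replace two consecutive arguments $T(U),T(U)$ in $s$ by
\[(x\to T(U)),\quad x,\]
where $x$ belongs to a new class. The semiloop remains fresh and quadratic. Suppose that these two arguments meet the term $T(M)$, with $M$ non-zero. The first forces $x=z_0$, and the second forces $x=\tau_0$. If $M(0)>0$, then $z_0$ is a proper subterm of $\tau_0$, and unification fails. If $M=0M'$, then $\tau_0=z_0$. What remains is the equation of Lemma~\ref{lem:type} for $M'$ and $U$. So the test fails on a positive front entry. On a zero front entry it acts like the two original steps, except that the first step writes nothing.

Make this replacement at the second and third terms of the idle windows in the slots $1+4mr$ with $a_r=0$. In an empty slot the test succeeds. One unit fewer is written, and the cleaning sequence works as before. If the slot contains a cell, the test fails. By the proof of Lemma~\ref{lem:cycle}, a cell reaches such a slot exactly when the simulated orbit passes from a positive number to $0$. Thus, in both reductions of Theorem~\ref{thm:rho}, the modified semiloop is loop unifiable if and only if the machine does not halt.
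\end{proof}

With arbitrary linear $\lambda$-terms, in which every bound variable occurs exactly once, the whole sequence fits into a single term. We use the familiar device of consuming a linear term by applying it to identities; compare~\cite{Mairson}.

\begin{corollary}\label{cor:lin}
The $\rho$-property of closed linear $\lambda$-terms is undecidable.
\end{corollary}
\begin{proof}
Write $NI^{\sim j}$ for $N$ applied to $j$ copies of $I$. Every closed linear $N$ satisfies $NI^{\sim j}=I$ for some $j$, which can be found by search. Indeed, take a normal form other than $I$ and substitute $I$ for its leading bound variables. This preserves the total number of abstractions and creates a head redex. Normalization then lowers that number, so induction applies.

Given $W=X_1,\dots,X_q$, define the closed linear terms
\begin{align*}
H&=\lambda a.\,aI^{\sim3}, & S&=\lambda nx.\,x\,H\,(nX_1\cdots X_q),\\
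X&=\lambda x.\,x\,E\,S, & E&=\lambda abd.\,aI^{\sim3}\,(bI^{\sim j})\,d\,I,
\end{align*}
where $SI^{\sim j}=I$. Then $EI^{\sim3}=I$, and so $XX=EESS=SI$. For every state $M$ we have $SM=\lambda x.\,xH(M\cdot W)$. Therefore
\[S\,M\,X=H\,E\,S\,(M\cdot W)=S\,(M\cdot W).\]
The product of $n+1\ge2$ copies of $X$ is thus $\lambda x.\,xH(I\cdot W^n)$. Now apply Theorem~\ref{thm:rho}(a).
\end{proof}

\section{Conclusion and Future Work}
Periodic right application of $B$-terms can simulate any counter machine. As a result, for semiloops with many variable classes, no computable bound tells us how many extensions to inspect before giving up the search for a cycle. This is so even when all variables are fresh, each occurs twice, and no extension fails. Freshness and the restriction to two occurrences do not make unifiability decidable either.

Our construction needs a long period and many variable classes. It therefore does not settle the conjecture of~\cite{Cerna}, which concerns one class on each side, or Nakano's conjecture, which concerns period one. It does show that the decidability predicted by the latter cannot extend to all periods. We leave open the least period for which the problem in Theorem~\ref{thm:rho}(b) is undecidable, and the least number of classes in $s$ for which Theorem~\ref{thm:semi} holds.

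\begin{thebibliography}{99}
\bibitem{CLL} D.~M. Cerna, A.~Leitsch, and A.~Lolic, ``Schematic refutations of formula schemata,'' \emph{J. Automated Reasoning}, vol.~65, 2021.
\bibitem{Cerna} D.~M. Cerna, ``A special case of schematic syntactic unification,'' in \emph{Proc. SYNASC}, 2021. arXiv:2201.10298.
\bibitem{Cerna2} D.~M. Cerna, ``Schematic unification,'' arXiv:2306.09152, 2023.
\bibitem{HG} M.~Hermann and R.~Galbav\'y, ``Unification of infinite sets of terms schematized by primal grammars,'' \emph{Theoret. Comput. Sci.}, vol.~176, 1997.
\bibitem{Hindley} J.~R. Hindley, ``BCK-combinators and linear $\lambda$-terms have types,'' \emph{Theoret. Comput. Sci.}, vol.~64, 1989.
\bibitem{IN} M.~Ikebuchi and K.~Nakano, ``On properties of $B$-terms,'' \emph{Logical Methods in Computer Science}, vol.~16, no.~2, pp.~8:1--8:23, 2020.
\bibitem{LL} A.~Leitsch and A.~Lolic, ``Herbrand's theorem in refutation schemata,'' arXiv:2402.13905, 2024.
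\bibitem{DLR} P.~Devienne, P.~Leb\`egue, and J.-C. Routier, ``Halting problem of one binary Horn clause is undecidable,'' in \emph{Proc. STACS}, 1993.
\bibitem{Conway} J.~H. Conway, ``Unpredictable iterations,'' in \emph{Proc. Number Theory Conference}, Boulder, 1972.
\bibitem{BS} F.~Baader and W.~Snyder, ``Unification theory,'' in \emph{Handbook of Automated Reasoning}. Elsevier, 2001.
\bibitem{Minsky} M.~L. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Mairson} H.~G. Mairson, ``Linear lambda calculus and PTIME-completeness,'' \emph{J. Functional Programming}, vol.~14, 2004.
\end{thebibliography}
\end{document}
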